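# When Mixing Two Flatness Penalties Sharpens: The Implicit Bias of Intermittent Flatness-Aware Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Flatness-Aware Minimization for Domain Generalization (FAD) mixes a zeroth-order and a first-order flatness update with weights $\alpha$ and $1-\alpha$. To save computation, it can be applied on only a fraction of the iterations. We ask which curvature it then reduces. For full-batch training with one FAD step in every $k$ steps, we classify the stable oscillations across a valley of minimizers and prove a limiting flow along the valley. For $k=1$ the flow lowers the dominant Hessian eigenvalue. For $k\ge2$ it acts on the eigenvalues next to a band of order $1/(k\eta)$, where $\eta$ is the learning rate. Either update alone always descends one eigenvalue, but their mixture can oscillate on two eigenvectors at once. As a result, the flow can raise every nonzero eigenvalue if and only if $0<\alpha<1$, and it can raise the curvature in every direction across the valley if and only if $0<\alpha<1/2$. In both cases it can converge to the sharpest global minimum.

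## 1. Introduction

Flatness-aware optimizers are a popular way to improve generalization under distribution shift. Sharpness-Aware Minimization (SAM) [2] penalizes the largest loss increase in a ball of radius $\rho$. Gradient Norm Aware Minimization (GAM) [3] penalizes the largest gradient norm in that ball. Zhang et al. [1] combine the two in FAD. At a minimum, their regularizer equals $(1-\alpha/2)\rho^2\lambda_{\max}$ to leading order, so the mixing weight $\alpha$ appears to change only the strength of the penalty.

A FAD step costs four gradients. Section 4.4 of [1] therefore applies it on 50%, 10% or 5% of the iterations and takes plain gradient steps otherwise. This also looks like a change of strength. It is natural to ask whether it is one: *does intermittent FAD still move toward flatter minima, and does the answer depend on $\alpha$?*

We answer this question for periodic schedules and full-batch gradients. The plain steps damp the sharpest directions before the next FAD step can detect them, which changes the eigenvalue being targeted. The mixture then creates oscillations on two eigenvectors, which are never stable for either ingredient alone. On these oscillations the drift can reverse its sign.

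Our contributions are the following.

- We show that, on quadratics and from almost every initialization, intermittent FAD asymptotically ignores all eigenvalues above $6/((k+5)\eta)$ except possibly the smallest of them.
- We classify its stable oscillations for every $\alpha$ and $k$, and prove that the iterates follow an explicit flow along a manifold of minimizers.
- We determine exactly which mixing weights allow this flow to raise every eigenvalue, and which allow it to raise the curvature in every direction.
- We construct losses on which a random start leads to the sharpest minimum with probability $1/2$.

## 2. Related Works

### 2.1 Optimizers

Several methods reduce the cost of SAM by using it on some iterations only. The iterations are chosen periodically [4], at random [5] or adaptively [6]. Jiang et al. [6] bound the gradient norm under such schedules, which does not identify the minimum that is selected. The Hessian-free first-order update in FAD builds on the finite-difference gradient penalty of [7].

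### 2.2 Flatness of loss landscape

Bartlett, Long and Bousquet [8] prove that SAM on a convex quadratic converges to a two-cycle on the top eigenvector, and they compute the drift that this cycle produces. Wen, Ma and Li [9], building on [10], prove that full-batch SAM tracks the gradient flow of $\lambda_{\max}$ along a manifold of minimizers. These are the closest works. We take from them the separation into a fast oscillation and a slow drift, and from [8] the alternating sign that turns a two-cycle into a fixed point. They treat the case $k=\alpha=\beta=1$ below, from more general initializations than ours. Alignment with the top eigenvector also drives the recent method of [11].

SAM is known to be capable of converging to a non-flat minimum of a convex loss [12]. Our effect is different: it is a persistent drift toward larger curvature, and it disappears at both endpoints of the mixture.

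### 2.3 Competition models

The eigenvectors in our analysis behave like species competing for two resources, where at most two species generically coexist at equilibrium [13]. We borrow the notion of a saturated equilibrium, and the fixed-point argument for its existence, from Hofbauer and Sigmund [14].

## 3. Method

We first study the oscillation on a quadratic, then derive the drift along a valley, and finally determine its sign. All proofs are in Appendix A.

**Notations.** The training loss $\mathcal E$ is smooth. We fix $\alpha\in[0,1]$ and $\beta\in(0,1]$, which covers the ranges searched in [1]. The learning rate $\eta$ and the radius $\rho$ are constant. We write $\hat z=z/\|z\|$, omitting the small stabilizing constant of [1]. For matrices, $\langle P,M\rangle=\operatorname{tr}(P^\top M)$, and $\nabla^3\mathcal E[M]$ is the vector with entries $\sum_{ij}M_{ij}\partial_{ijl}\mathcal E$.

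**Algorithm 1** (one period of intermittent FAD).

1. $g_0=\nabla\mathcal E(\theta)$, $\ g_1=\nabla\mathcal E(\theta+\rho\hat g_0)$, $\ h_0=g_1-g_0$.
2. $g_2=\nabla\mathcal E(\theta+\rho\hat h_0)$, $\ g_3=\nabla\mathcal E(\theta+\rho\hat h_0+\rho\hat g_2)$, $\ h_1=g_3-g_2$.
3. $\theta\leftarrow\theta-\eta\big(g_0+\beta(\alpha h_0+(1-\alpha)h_1)\big)$.
4. Repeat $\theta\leftarrow\theta-\eta\nabla\mathcal E(\theta)$ a total of $k-1$ times.

Lines 1–3 are the update of [1]. They give a weighted SAM step when $\alpha=1$ and a Hessian-free GAM step when $\alpha=0$.

### 3.1 Oscillation across the valley

Let $\mathcal E(\theta)=\frac12\theta^\top H\theta$, where $H=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$ and $1/\eta>\lambda_1>\dots>\lambda_m>0$. For $\theta=\rho x\ne0$, put

$$
\begin{gathered}
y=Hx,\qquad N=\|y\|,\qquad t=\|Hy\|,\qquad v=y/N,\qquad u=Hy/t,\\
W=\|(t+H^2)v\|,\qquad w=(t+H^2)v/W,\qquad \omega=\alpha v+(1-\alpha)w .
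\end{gathered}\tag{1}
$$

Then $\omega=(A+BH^2)y$, where $B=(1-\alpha)/(NW)$ and $A=\alpha/N+tB>0$. As functions of $\lambda$, define

$$
\xi=\eta\lambda,\quad q=1-\xi,\quad Q=q^k,\quad
\phi=\frac{\eta\beta\lambda^2q^{k-1}}{1+Q},\quad f=\phi\,(A+B\lambda^2).
$$

A subscript $i$ denotes evaluation at $\lambda_i$. One period sends $x$ to $-G(x)$, where

$$
G(x)_i=\mu_ix_i,\qquad \mu=-Q+(1+Q)f. \tag{2}
$$

The factor $q^{k-1}$ in $\phi$ suppresses large eigenvalues. Our first result makes this precise for almost every trajectory.

**Proposition 3.1.** *Let $k\ge2$ and $\eta\lambda_j\ge 6/(k+5)$. For almost every initial point and every $i<j$, the $i$-th coordinates of $x,v,u,w$ tend to zero geometrically.*

**Definition 3.1** (bounce). A *bounce* is a point $x\ne0$ with $G(x)=x$. Equivalently, $f_i=1$ whenever $x_i\ne0$. It is *pure* if it has one nonzero coordinate, and *mixed* otherwise. It is *saturated* if $f_i\le1$ for all $i$. It is *stable* if $DG(x)$ has spectral radius less than one.

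**Theorem 3.2.** *Every stable bounce is saturated. Moreover:*

*(a) If $k=1$, the stable bounces are exactly the pure bounces on $\lambda_1$.*

*(b) If $k\ge2$, then at a stable bounce $f$ has a unique peak $\lambda^*$, and*

$$
\frac2{k+1}<\eta\lambda^*<\frac{4.1}{k}. \tag{3}
$$

*The bounce is supported on the nearest eigenvalue at or below $\lambda^*$, on the nearest at or above it, or on both.*

*(c) If $\alpha\in\{0,1\}$, every stable bounce is pure.*

*(d) If $\beta/(k+2\beta)\le\alpha<1$, there is exactly one saturated bounce up to the signs of its coordinates. It is stable unless it is pure and a second eigenvalue also has $f_i=1$.*

### 3.2 Drift along the valley

Now let $\Gamma$ be a smooth embedded manifold of local minimizers of $\mathcal E$. Assume that $H(p)=\nabla^2\mathcal E(p)$ has kernel $T_p\Gamma$, and that its other eigenvalues are simple and lie in $(0,1/\eta)$. Let $\Pi_p$ be the orthogonal projection onto $T_p\Gamma$. Section 3.1 defines a map $G_p$ on each normal space.

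A *stable branch* is a smooth choice $x^*(p)$ of stable bounces over an open set $U\subseteq\Gamma$. By the implicit function theorem, every stable bounce lies on such a branch.

Let $x^{(0)}=x,x^{(1)},\dots,x^{(k)}$ be the iterates of one period on the quadratic. Define the *drift matrix*

$$
\begin{aligned}
M(x)&=\beta M_0+\beta(x\omega^\top+\omega x^\top)+\sum_{j=0}^{k-1}x^{(j)}x^{(j)\top},\\
M_0&=\alpha vv^\top+(1-\alpha)(uw^\top+wu^\top+ww^\top).
\end{aligned}\tag{4}
$$

**Theorem 3.3.** *Let $x^*$ be a stable branch, and let $p:[0,T]\to U$ solve*

$$
\dot p=V(p):=-\frac\eta2\,\Pi_p\nabla^3\mathcal E(p)\big[M(x^*(p))\big]. \tag{5}
$$

*Let $x_0$ be a normal vector with $G_{p(0)}^n(x_0)\to x^*(p(0))$. There is a constant $C$ such that, for all small $\rho$, Algorithm 1 started at $p(0)+\rho x_0$ satisfies*

$$
\|\theta_n-p(n\rho^2)\|\le C\rho\qquad(0\le n\le T/\rho^2),
$$

*where $\theta_n$ is the iterate after $n$ periods.*

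*Remark.* On a pure bounce, $M=c\,e_ie_i^\top$ with $c\ge\beta(3-2\alpha)$, so $V=-\frac{\eta c}{2}\nabla_\Gamma\lambda_i$. In particular, on every stable branch, FAD with $k=1$ descends $\lambda_{\max}$, as [1] intended. On a mixed bounce the directions $u$ and $w$ differ, and $uw^\top+wu^\top$ is indefinite.

### 3.3 Flatness penalty and sharpening

**Definition 3.2** (sharpening). The flow (5) is *weakly sharpening* at $p$ if every nonzero eigenvalue of $H$ has positive time derivative. It is *strongly sharpening* at $p$ if $\dot H$ is positive definite on the normal space.

Strong sharpening implies weak sharpening.

**Definition 3.3** (trap). Consider a loss $\mathcal E(x,z)=\frac12x^\top H(z)x$, where $H(z)$ is even and $2\pi$-periodic in $z\in\mathbb R$. Suppose that its line of minimizers $\{x=0\}$ and the learning rate satisfy the assumptions of Section 3.2. The loss is a *weak trap* if, on some stable branch, the flow has $\dot z<0$ and is weakly sharpening at every $z\in(0,\pi)$. A *strong trap* is defined in the same way with strong sharpening.

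In a trap, $z=\pi$ is a flattest global minimum. The flow leaves it and converges to $z=0$, where every eigenvalue is largest.

**Theorem 3.4.** *Fix $\beta\in(0,1]$.*

*(a) If $k=1$ or $\alpha\in\{0,1\}$, the flow is never weakly sharpening, for any loss and stable branch. If $k\ge2$ and $0<\alpha<1$, a weak trap exists.*

*(b) If $\alpha\ge1/2$, the flow is never strongly sharpening. If $0<\alpha<1/2$, a strong trap exists for all sufficiently large $k$. If $0<\alpha<(3-\sqrt5)/2\approx0.38$, one exists for every $k\ge2$.*

*(c) For any $\Lambda>1$ and all sufficiently large $k$, the traps in (a) and (b) can be chosen with $\lambda_{\max}(H(0))=\Lambda\,\lambda_{\max}(H(\pi))$.*

*(d) If $0<\alpha<1/9$ and $k$ is sufficiently large, there is a strong trap with the following property. For every $z(0)\in(0,\pi)$, a centered isotropic Gaussian offset $x_0$ almost surely lies in the basin of a stable bounce. The resulting flow converges to $z=0$ with probability $1/2$, and to $z=\pi$ otherwise.*

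*Remark.* The FAD regularizer at a minimum is $(1-\alpha/2)\rho^2\lambda_{\max}+O(\rho^3)$. By (c) and Theorem 3.3, intermittent FAD can multiply its own regularizer by an arbitrarily large factor while staying within $O(\rho)$ of the global minimizers.

## 4. Examples

### 4.1 The schedules of FAD

For the three ratios used in [1], the results above read as follows.

| FAD steps | $k$ | Band containing $\eta\lambda^*$ | Cutoff in Proposition 3.1 |
|---|---|---|---|
| 50% | 2 | $(2/3,\ 1)$ | $6/7$ |
| 10% | 10 | $(2/11,\ 0.41)$ | $0.40$ |
| 5% | 20 | $(2/21,\ 0.205)$ | $0.24$ |

Each of these schedules has a strong trap at the grid values $\alpha=0.1,0.2,0.3$ of [1].

### 4.2 An indefinite drift matrix

Take $k=20$, $\alpha=\beta=0.1$, $H=\operatorname{diag}(3,1)$ and $\eta=0.093$. Solving $f_1=f_2=1$ gives $v\approx(0.17,0.98)$, $u\approx(0.47,0.88)$, $w\approx(0.85,0.53)$ and

$$
M/\beta\approx\begin{pmatrix}1.37&1.32\\1.32&1.20\end{pmatrix}.
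$$

This form is negative on $(1,-1)$, so added curvature in that direction attracts the iterates. These rounded values are only an illustration and are not used in the proofs.

### 4.3 Motion among equally flat minima

Let $H$ be a $2\times2$ Hessian with a stable mixed bounce. Put $H(z)=O_zHO_z^\top$, where $O_z$ is rotation by $z$. On the rotated branch, (5) becomes $\dot z=-\eta(\lambda_1-\lambda_2)M_{12}\ne0$. The flow moves forever although the spectrum is constant. Hence it is not the gradient flow of any function of the Hessian eigenvalues.

## 5. Discussions

Skipping FAD steps changes which eigenvalues the optimizer sees, and mixing its two updates changes what it does with them. Using FAD at every step avoids both effects. Under a periodic schedule, $\alpha\ge1/2$ rules out strong sharpening, while only $\alpha\in\{0,1\}$ rules out weak sharpening.

The analysis has two limitations. First, the impossibility statements concern stable bounces. We prove global convergence to a bounce only for the losses in Theorem 3.4(d), and we do not exclude other attractors in general. Second, we use full-batch gradients, no momentum and a periodic schedule. The experiments in [1] use mini-batches and do not specify the subset of iterations, so our results do not contradict their accuracies. It remains open whether sharpening survives noise that flips the relative sign of the two oscillating coordinates.

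## References

[1] X. Zhang, R. Xu, H. Yu, Y. Dong, P. Tian, P. Cui. Flatness-aware minimization for domain generalization. ICCV 2023.

[2] P. Foret, A. Kleiner, H. Mobahi, B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. ICLR 2021.

[3] X. Zhang, R. Xu, H. Yu, H. Zou, P. Cui. Gradient norm aware minimization seeks first-order flatness and improves generalization. CVPR 2023.

[4] Y. Liu, S. Mai, X. Chen, C.-J. Hsieh, Y. You. Towards efficient and scalable sharpness-aware minimization. CVPR 2022.

[5] Y. Zhao, H. Zhang, X. Hu. SS-SAM: Stochastic scheduled sharpness-aware minimization for efficiently training deep neural networks. Preprint, 2022.

[6] W. Jiang, H. Yang, Y. Zhang, J. Kwok. An adaptive policy to employ sharpness-aware minimization. ICLR 2023.

[7] Y. Zhao, H. Zhang, X. Hu. Penalizing gradient norm for efficiently improving generalization in deep learning. ICML 2022.

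[8] P. Bartlett, P. Long, O. Bousquet. The dynamics of sharpness-aware minimization: Bouncing across ravines and drifting towards wide minima. arXiv:2210.01513.

[9] K. Wen, T. Ma, Z. Li. How does sharpness-aware minimization minimize sharpness? arXiv:2211.05729.

[10] S. Arora, Z. Li, A. Panigrahi. Understanding gradient descent on the edge of stability in deep learning. ICML 2022.

[11] F. Caporali, J. Altschuler, B. Hanin. A new algorithmic approach for finding flat minima: Critically damped Polyak stepsizes. arXiv:2611.26475.

[12] M. Schliserman, S. Vansover-Hager, T. Koren. Flat minima and generalization: Insights from stochastic convex optimization. arXiv:2511.03548.

[13] D. Tilman. *Resource Competition and Community Structure.* Princeton University Press, 1982.

[14] J. Hofbauer, K. Sigmund. *Evolutionary Games and Population Dynamics.* Cambridge University Press, 1998.

## A. Omitted proofs

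Throughout, $s_i=\lambda_i^2$ and $\bar s=\|Hv\|^2$, so that $t=N\sqrt{\bar s}$. The map $G$ commutes with sign changes of the coordinates. We therefore take bounces to be nonnegative unless stated otherwise.

### A.1 Derivation of Equation (2)

In units of $\rho$, Algorithm 1 gives $g_0=y$, $h_0=Hv$ and $\hat h_0=u$. Then $g_2=y+Hu=(t+H^2)y/t$, so $\hat g_2=w$ and $h_1=Hw$. Hence

$$
x^{(j)}=(I-\eta H)^{j-1}\big((I-\eta H)x-\eta\beta H\omega\big),\qquad 1\le j\le k.
$$

Taking $j=k$ gives (2). In the coordinates $y$, the map $G$ is

$$
y_i\mapsto -Q_iy_i+(1+Q_i)\phi_i\omega_i,\qquad\text{where }\phi_i\omega_i=f_iy_i. \tag{6}
$$

**Claim A.1.** *For $m\ge2$, almost every orbit of $G$ avoids all coordinate hyperplanes.*

*Proof.* The map $G$ is real analytic on the connected set $\mathbb R^m\setminus\{0\}$. The derivatives of $v$ and $w$ vanish at infinity, so $\det DG\to\prod_i(-Q_i)\ne0$. Thus the critical set is null, and preimages of null sets are null. Apply this repeatedly to the hyperplanes. ∎

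### A.2 Proof of Proposition 3.1

Since $y_i\omega_i\ge0$, the image $y'$ under (6) satisfies

$$
y_i'^2\le Q_i^2y_i^2+(\eta\beta s_iq_i^{k-1})^2\omega_i^2 .
$$

Iterate this and use $\|\omega\|\le1$. For $p\in\{2,4\}$ we get

$$
\limsup\|H^{p-2}y\|^2\le(\eta\beta)^2\sum_{l\ge1}\max_{0\le\lambda\le1/\eta}\big(\lambda^pq^{lk-1}\big)^2 .
$$

For $n\ge1$ we have $\max_\xi\xi^p(1-\xi)^n\le p^p/\big((p+1)(n+p)^p\big)$. The hypothesis and $k\ge2$ give $\xi_j(lk+p-1)\ge6(2l+p-1)/7$. Therefore

$$
\limsup\frac{\|H^{p-2}y\|}{\eta\beta\lambda_j^p}\le\frac{(7p/6)^p}{p+1}\Big(\sum_{l\ge1}(2l+p-1)^{-2p}\Big)^{1/2}.
$$

The right side is below $0.23$ for $p=2$ and below $0.16$ for $p=4$. So eventually

$$
N\le\eta\beta s_j/4,\qquad NW\le tN+\|H^2y\|\le\eta\beta s_j(t+s_j)/4 .
$$

It follows that $\Phi(\lambda):=\eta\beta\lambda^2(A+B\lambda^2)\ge4$ for $\lambda\ge\lambda_j$. On this range $\mu=q^{k-1}(\Phi-q)$ is positive, and

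$$
\frac{d\log\mu}{d\log\lambda}\le-\frac{(k-1)\xi}{q}+\frac{4\Phi+1}{\Phi-1}\le-6+\frac{17}3=-\frac13 .
$$

By Claim A.1, $y_j$ never vanishes on almost every orbit. For $i<j$, the ratio $|y_i/y_j|$ is then eventually multiplied by at most $(\lambda_j/\lambda_i)^{1/3}$ in each period. As $y$ is bounded, the $i$-th coordinates of $x,v,u,w$ are at most constant multiples of this ratio. ∎

### A.3 Proof of Theorem 3.2

We need three claims first. Put $\sigma=B\lambda^2/(A+B\lambda^2)\in[0,1)$. Differentiation gives

$$
\frac{d\log f}{d\log\lambda}=2+2\sigma-\psi(\xi),\qquad
\psi(\xi)=\frac\xi q\cdot\frac{k-1-Q}{1+Q}. \tag{7}
$$

**Claim A.2.** *For $k=1$, $f$ is strictly increasing. For $k\ge2$, it strictly increases up to a peak satisfying (3), and then strictly decreases.*

*Proof.* If $k=1$, then $\psi<0$. Let $k\ge2$. The function $\psi/\xi$ increases from a finite value to $\infty$. The function $(1+\sigma)/\xi$ strictly decreases from $\infty$, because

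$$
\frac{d\log(1+\sigma)}{d\log\lambda}=\frac{2\sigma(1-\sigma)}{1+\sigma}<1 .
$$

So (7) changes sign exactly once, at a point where $2\le\psi<4$.

The inequality $\psi<(k-1)\xi/q$ gives the lower bound in (3). If $4.1/k\le\xi<1$, then $Q<0.02$ and

$$
\psi\ge\frac{4.1}{k-4.1}\cdot\frac{k-1.02}{1.02}>4 .
$$

This gives the upper bound. ∎

In particular, a mixed bounce has exactly two nonzero coordinates, whose eigenvalues lie on opposite sides of the peak.

**Claim A.3.** *Let $\lambda_-\le\lambda_+$ be the extreme eigenvalues in the support of a bounce. Then $N\le\phi(\lambda_-)$, $\ t<\beta\lambda_-\lambda_+/k$, and $W>(1+k/\beta)t$.*

*Proof.* On the support, $y_i=\phi_i\omega_i$ and $\phi_i=1/(A+Bs_i)$. Hence $N\le\phi(\lambda_-)$. Since $k\xi q^{k-1}\le1-Q$, we have $\phi(\lambda)<\beta\lambda/k$. Thus $t<\beta\lambda_-\sqrt{\bar s}/k$. Now use $\lambda_-\le\sqrt{\bar s}\le\lambda_+$ and $W\ge v^\top(t+H^2)v=t+\bar s$. ∎

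For $\alpha<1$, put $a=\alpha/(1-\alpha)$, $\ r=t+aW$ and $Z=NW$. Then

$$
f_i=(1-\alpha)\phi_i\,(r+s_i)/Z. \tag{8}
$$

**Claim A.4.** *Let $m=2$ and $\alpha<1$. A mixed bounce is stable if $aW\ge t$. It is not stable if $\alpha=0$.*

*Proof.* Use the coordinates $\ell_i=\log y_i$, and let $\mathbf Q=\operatorname{diag}(Q_1,Q_2)$. By (6), the Jacobian at the bounce is $J=-\mathbf Q+(I+\mathbf Q)E$, where $E_{ij}=\partial\log\omega_i/\partial\ell_j$.

Let $\delta=\frac t{t+s_2}-\frac t{t+s_1}\in(0,1)$. We have $d\log t=u_1^2d\ell_1+u_2^2d\ell_2$. Differentiating through $\log(v_1/v_2)$ and $\log(w_1/w_2)$ gives

$$
E=\begin{pmatrix}\dfrac{\alpha v_1v_2^2}{\omega_1}&\dfrac{(1-\alpha)w_1w_2^2}{\omega_1}\\[2mm]-\dfrac{\alpha v_1^2v_2}{\omega_2}&-\dfrac{(1-\alpha)w_1^2w_2}{\omega_2}\end{pmatrix}
\begin{pmatrix}1&-1\\1-\delta u_1^2&-1-\delta u_2^2\end{pmatrix}.
$$

The diagonal entries of $E$ are positive, its off-diagonal entries are negative, and $E_{11}<1$. The first factor has nonpositive determinant because $w_1/w_2>v_1/v_2$. The second has determinant $-\delta$. Thus a diagonal similarity turns $E$ into a symmetric matrix $E_s\succeq0$.

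With $D=(I+\mathbf Q)^{1/2}$, the matrix $J$ is similar to

$$
-\mathbf Q+DE_sD=I-D(I-E_s)D .
$$

Its eigenvalues exceed $-1$. They are all below $1$ exactly when $I-E_s\succ0$. Since $E_{11}<1$, this is equivalent to $\det(E-I)>0$.

Now $E-I$ is the Jacobian of $(\log f_1,\log f_2)$. By (8),

$$
d\log f_1\wedge d\log f_2=\Big(\frac1{r+s_2}-\frac1{r+s_1}\Big)\,dr\wedge d\log Z,
$$

and the coefficient is positive. The coordinates $(\bar s,t)$ have the same orientation as $(\ell_1,\ell_2)$, since $\bar s$ is an increasing function of $\ell_1-\ell_2$. In these coordinates,

$$
Z=tW/\sqrt{\bar s},\qquad W^2=t^2-s_1s_2+(2t+s_1+s_2)\bar s .
$$

So $\det(E-I)$ has the sign of

$$
\partial_{\bar s}r\,\partial_t\log Z-\partial_tr\,\partial_{\bar s}\log Z
=\Big(\frac at-\frac1W\Big)\partial_{\bar s}W+\frac{1+a\,\partial_tW}{2\bar s}.
$$

Both partial derivatives of $W$ are positive, so this is positive when $aW\ge t$. For $a=0$ it equals $(t^2-s_1s_2)/(2\bar sW^2)$, which is negative by Claim A.3. ∎

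*Proof of Theorem 3.2.* At a bounce, $DG$ is block triangular. Each coordinate $j$ outside the support contributes the eigenvalue $\mu_j>-1$, which is below $1$ exactly when $f_j<1$. For a pure bounce on $i$, the remaining eigenvalue is $-Q_i$. Hence stable bounces are saturated, and (a) and (b) follow from Claim A.2.

Claim A.4 gives (c) for $\alpha=0$. For $\alpha=1$ we have $f_i=\phi_i/N$. A mixed bounce then lies on a circle of bounces and is not stable.

For (d), Claim A.3 and the hypothesis on $\alpha$ give $aW\ge t$ at every bounce. The assertion about stability follows from Claims A.2 and A.4.

*Existence.* The map $y\mapsto(\phi_i\omega_i+\varepsilon)_i$ sends the box $\prod_i[\varepsilon,\phi_i+\varepsilon]$ continuously into itself. A Brouwer fixed point satisfies $f_i<1$ for all $i$, and $\sum_i y_i/\phi_i\ge\sum_i\omega_i\ge1$. Any limit point as $\varepsilon\to0$ is therefore a saturated bounce.

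*Uniqueness.* Let $c(r)=\max_i\phi_i(r+s_i)$. Saturation gives $Z=(1-\alpha)c(r)$, which we rewrite as

$$
t\,(1-t/r)=\alpha\sqrt{\bar s}\;c(r)/r. \tag{9}
$$

Take two saturated bounces with $r\le r'$.

If $r<r'$, let $i$ lie in the first support and $j$ in the second. Multiplying their maximality inequalities gives $(r'-r)(s_i-s_j)\ge0$. If $r=r'$, both bounces are supported on the same set of at most two maximizers, and we label them so that $\bar s'\le\bar s$.

In either case, $\bar s'\le\bar s$ and $\|(\tau+H^2)v'\|\le\|(\tau+H^2)v\|$ for all $\tau\ge0$. Since $r=t+aW$, this forces $t\le t'$. Also $t'\le r'/2$. Hence

$$
t(1-t/r)\le t(1-t/r')\le t'(1-t'/r').
$$

But $c(r)/r$ is strictly decreasing, so (9) forces $r=r'$ and $\bar s=\bar s'$. Then $v=v'$, $t=t'$ and $N=N'$. ∎

### A.4 Proof of Theorem 3.3

*One period.* Let $p$ lie in a compact neighborhood $K\subset U$ of the curve. Let $\theta=p+\rho x$, where $x$ is normal, bounded, and bounded away from zero.

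We have $\rho^{-1}\nabla\mathcal E(p+\rho\zeta)=H(p)\zeta+O(\rho)$ for bounded $\zeta$. The normalizing denominators of the quadratic model are bounded away from zero. So every query point has the form $p+\rho\zeta+O(\rho^2)$, where $\zeta$ is the corresponding model point. Since $\Pi_pH(p)=0$, the tangential part of the gradient there is

$$
\tfrac12\rho^2\,\Pi_p\nabla^3\mathcal E(p)[\zeta\zeta^\top]+O(\rho^3).
$$

The model points are $x^{(0)},\dots,x^{(k-1)}$, $\ x+v$, $\ x+u$ and $x+u+w$. Summing $\zeta\zeta^\top$ with the coefficients of Algorithm 1 gives exactly $M(x)$. Thus the next iterate is $\theta'=p-\rho G_p(x)+\rho^2b$, where

$$
b=O(1),\qquad \Pi_pb=-\tfrac\eta2\Pi_p\nabla^3\mathcal E(p)[M(x)]+O(\rho).
$$

The nearest-point projection onto $\Gamma$ sends $p-\rho G_p(x)$ to $p$, and its derivative there is $\Pi_p+O(\rho)$. Write $\theta'=p'+\rho x'$ with $x'$ normal at $p'\in\Gamma$. Then

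$$
p'=p-\tfrac{\eta\rho^2}2\Pi_p\nabla^3\mathcal E(p)[M(x)]+O(\rho^3),\qquad x'=-G_p(x)+O(\rho). \tag{10}
$$

*Many periods.* Let $J_p$ be $DG_p(x^*(p))$, extended by zero on $T_p\Gamma$. Define $\|e\|_p^2=\sum_{l\ge0}\|J_p^le\|^2$. The Gram matrix of this norm is the unique solution of $S=I+J_p^\top SJ_p$, so it is smooth in $p$. Also $\|J_pe\|_p^2=\|e\|_p^2-\|e\|^2$, so $J_p$ contracts uniformly on $K$.

Write $\theta_n=p_n+\rho x_n$ and $d_n=(-1)^nx_n-x^*(p_n)$. Since $G_p$ is odd, (10) gives $d_{n+1}=J_{p_n}d_n+O(\|d_n\|^2+\rho)$. Hence there are $\gamma<1$ and $\varepsilon>0$ such that

$$
\|d_{n+1}\|_{p_{n+1}}\le\gamma\|d_n\|_{p_n}+O(\rho)
$$

whenever $p_n\in K$ and $\|d_n\|_{p_n}\le\varepsilon$. By the hypothesis on $x_0$, for small $\rho$ this neighborhood is reached after a number of periods independent of $\rho$. So $\|d_n\|=O(\gamma^n+\rho)$ until $p_n$ leaves $K$.

As $M$ is even, (10) becomes

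$$
p_{n+1}=p_n+\rho^2V(p_n)+O\big(\rho^2(\gamma^n+\rho)\big).
$$

Over $T/\rho^2$ periods the errors sum to $O(\rho)$. The discrete Grönwall inequality gives $\|p_n-p(n\rho^2)\|=O(\rho)$. For small $\rho$ this also keeps $p_n$ in $K$. Since $x_n$ is bounded, the theorem follows. ∎

### A.5 Proof of Theorem 3.4

For a mixed bounce we label the support $1,2$, with $\lambda_1>\lambda_2$. From $x^{(k)}=-x$ and $y_i=\phi_i\omega_i$,

$$
x_i^{(j)}=-\frac{\beta\xi_iq_i^{j-1}}{1+Q_i}\,\omega_i\quad(1\le j\le k),\qquad
\sum_{j=0}^{k-1}\big(x_i^{(j)}\big)^2\le\beta^2\omega_i^2\xi_i. \tag{11}
$$

Thus every entry of $M$ on the support is positive.

Claim A.3 gives $t<\lambda_1\lambda_2$, so $1<\lambda_1/\lambda_2<(t+s_1)/(t+s_2)$. Therefore $u=b_1v+b_2w$ with $b_1,b_2>0$. Moreover $b_1\le1$, because $v^\top w\ge0$. In the basis $(v,w)$, the coefficient matrix of $M_0$ is

$$
\begin{pmatrix}\alpha&(1-\alpha)b_1\\(1-\alpha)b_1&(1-\alpha)(1+2b_2)\end{pmatrix}.
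$$

Hence, for $\alpha<1$,

$$
M_0\succeq0\iff a\ge\frac{b_1^2}{1+2b_2}. \tag{12}
$$

**Claim A.5.** *If $\alpha\ge1/2$, then $M\succeq0$ at every stable bounce.*

*Proof.* This is clear for pure bounces. So assume the bounce is mixed, which implies $k\ge2$ and $\alpha<1$. Since $a\ge1$, (12) gives $M_0\succeq0$. It remains to show $M-\beta M_0\succeq0$.

We first show $(k+1)\xi_2\le4$. This is trivial for $k\le3$, so let $k\ge4$. From $r\ge W\ge s_2$ we get $\sigma(\lambda_2)\le1/2$. As $\lambda_2$ lies to the left of the peak, (7) gives $\psi(\xi_2)<3$. On the other hand, $\xi>4/(k+1)$ implies $Q<1/3$ and

$$
\psi>\frac4{k-3}\cdot\frac{k-4/3}{4/3}>3 .
$$

Now fix a vector $\nu$. Put $c_i=\nu_i\omega_i$, $\ S=c_1+c_2$, and

$$
\zeta_j=\sum_{i=1}^2\frac{c_i\xi_iq_i^j}{1+Q_i}\qquad(j\ge0).
$$

By (11) and summation of geometric series,

$$
\frac{\nu^\top(M-\beta M_0)\nu}{\beta^2}=\sum_{j<k}\zeta_j^2+2S\zeta_{k-1},\qquad
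S=\sum_{j<k}\zeta_j+2\sum_{j\ge k}\zeta_j .
$$

We may assume $S>0>\zeta_{k-1}$. We have $\beta\zeta_{k-1}=\sum_i c_i\phi_i/\lambda_i$ and $\phi_1/\lambda_1<\phi_2/\lambda_2$, so $c_1>0$. Since $q_1<q_2$, it follows that $\zeta_{j+1}\le q_2\zeta_j$ for all $j$. Consequently

$$
\sum_{j\le k-2}\zeta_j=S-\zeta_{k-1}-2\sum_{j\ge k}\zeta_j\ge S+\frac{2-\xi_2}{\xi_2}|\zeta_{k-1}| .
$$

The Cauchy–Schwarz and AM–GM inequalities now give

$$
\sum_{j\le k-2}\zeta_j^2\ge\frac{4(2-\xi_2)}{(k-1)\xi_2}\,S|\zeta_{k-1}|\ge2S|\zeta_{k-1}| .
$$

The last step uses $(k+1)\xi_2\le4$. ∎

**Claim A.6.** *Let $k\ge2$, $0<\alpha<1$ and $H=\operatorname{diag}(\kappa,1)$ with $\kappa>1$. Every unit vector $v$ with positive entries is the gradient direction of a bounce for some $\eta\in(0,1/\kappa)$.*

*Proof.* For $t\in[0,\kappa]$, define $\omega(t)$ from $v$ and $t$ by (1). Since $\psi$ is increasing, $\phi_1/\phi_2$ strictly decreases from $\kappa^2$ to $0$ as $\eta$ runs over $(0,1/\kappa)$. So there is a continuous function $\eta(t)$ with

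$$
\phi_1/\phi_2=v_1\omega_2/(v_2\omega_1)\in(0,1).
$$

The vector $y(t)=(\phi_1\omega_1,\phi_2\omega_2)$ is then parallel to $v$. As $\phi_2<1$, we have $0<\|Hy(t)\|<\kappa$. The intermediate value theorem gives a $t$ with $t=\|Hy(t)\|$, and this $y(t)$ is a bounce. ∎

**Claim A.7.** *There is an absolute constant $\varepsilon_0>0$ with the following property. If $m=2$, $\lambda_1/\lambda_2<1+\varepsilon_0$ and a mixed bounce exists, then almost every orbit of $G$ converges to a saturated bounce.*

*Proof.* Let $\lambda_1/\lambda_2=1+\varepsilon$. The mixed bounce gives $\phi_1/\phi_2=1+O(\varepsilon)$ and, by (3), $Q_1<e^{-4/3}$. Also $0<Q_2-Q_1\le k\xi_2q_2^{k-1}\varepsilon\le\varepsilon$, so we may assume $Q_2\le1/3$.

Let $(R,\vartheta)$ be polar coordinates for $y/\phi_2$. The difference $w-v$ and its first derivatives in $(\log R,\vartheta)$ are $O(\varepsilon)$, with absolute constants. This holds because $\log\frac{t+s_1}{t+s_2}$ and its derivative in $\log t$ are $O(\varepsilon)$.

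Take an orbit as in Claim A.1. By (6),

$$
|R'-1|\le|R-1|/3+O(\varepsilon(1+R)).
$$

So eventually $|R-1|\le1/2$. In this region both multipliers $\mu_i$ are positive, so the orbit stays in one quadrant. There $G$ is $O(\varepsilon)$-close in $C^1$ to $(R,\vartheta)\mapsto(1+Q_2-Q_2R,\vartheta)$.

Let $\Delta R_n,\Delta\vartheta_n$ be successive increments along the orbit, and let $L_n=|\Delta R_n|+|\Delta\vartheta_n|$. Then

$$
|\Delta R_{n+1}|\le|\Delta R_n|/3+O(\varepsilon L_n),\qquad
|\Delta\vartheta_{n+1}-\Delta\vartheta_n|=O(\varepsilon L_n).
$$

If $|\Delta R_n|\le|\Delta\vartheta_n|$ for some $n$, this inequality persists and $\Delta\vartheta_n$ keeps its sign. Since $\vartheta$ is bounded, $\sum L_n<\infty$. Otherwise $L_n$ decays geometrically.

In both cases the orbit converges to a bounce. The limit is saturated, since a nonzero coordinate whose multiplier tends to a number above $1$ cannot tend to zero. ∎

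*Proof of Theorem 3.4.*

*Impossibility.* If $k=1$ or $\alpha\in\{0,1\}$, every stable bounce is pure. Its eigenvalue satisfies $\dot\lambda_i=-\frac{\eta c}2\|\nabla_\Gamma\lambda_i\|^2\le0$, which excludes weak sharpening.

In general, (5) gives $\|V\|^2=-\frac\eta2\langle\dot H,M\rangle$. For $\alpha\ge1/2$, the matrix $M$ is nonzero and positive semidefinite by Claim A.5. So $\dot H$ cannot be positive definite on the normal space.

*From bounces to traps.* Suppose $H=\operatorname{diag}(\kappa,1)$ has a stable mixed bounce. Let $P$ be symmetric with $\langle P,M\rangle<0$, and put

$$
H(z)=H-\epsilon(1-\cos z)P .
$$

For small $\epsilon$, the bounce extends to a stable branch over all $z$, with $\langle P,M(z)\rangle<0$. Equation (5) becomes

$$
\dot z=\tfrac12\eta\epsilon\,\langle P,M(z)\rangle\sin z. \tag{13}
$$

This is negative on $(0,\pi)$.

If $P$ has positive diagonal, then for small $\epsilon$ both eigenvalues have negative $z$-derivative on $(0,\pi)$, and we have a weak trap. Such a $P$ always exists, because $M_{12}>0$. If $M$ has a negative eigenvalue, we can take $P\succ0$, and we have a strong trap.

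*Every $k\ge2$.* Fix $0<\alpha<1$. Apply Claim A.6 with $v\propto(\kappa^{-3/2},1)$ and let $\kappa\to\infty$. Since $N\le\phi_2<1/\kappa$, we have $x\to0$ and $t\to0$. Also $v,u\to e_2$ and $w\to e_1$. As $W\ge1$, Claim A.4 makes the bounce stable for large $\kappa$. This completes (a).

For $\nu=(1,-(1-\alpha)/\alpha)$, equations (4) and (11) give

$$
\limsup\frac{\nu^\top M\nu}{\beta}\le(1-\alpha)-\frac{(1-\alpha)^2}{\alpha}+\beta(1-\alpha)^2\le\frac{1-\alpha}{\alpha}\,(3\alpha-\alpha^2-1).
$$

This is negative for $\alpha<(3-\sqrt5)/2$.

*Large $k$.* Now fix $\kappa$ and $v$ in Claim A.6 and let $k\to\infty$. By (3) and Claim A.3, $\xi_1<4.1\kappa/k$ and $t<\kappa/k$. So the bounce is eventually stable. By (11), $M/\beta$ tends to the value of $M_0$ at $t=0$.

At $t=0$, the vectors $v,u,w$ are proportional to $(\gamma,1)$, $(\kappa\gamma,1)$ and $(\kappa^2\gamma,1)$, where $\gamma=v_1/v_2$. As $\gamma\to0$, we get $(b_1,b_2)\to(\kappa,1)/(\kappa+1)$. By (12), the limit of $M/\beta$ has a negative eigenvalue for small $\gamma$ whenever

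$$
\frac{\alpha}{1-\alpha}<\frac{\kappa^2}{(\kappa+1)(\kappa+3)}. \tag{14}
$$

For $\alpha<1/2$, this holds when $\kappa$ is large. This completes (b).

*Part (c).* In the construction for large $k$, add a third normal coordinate with curvature

$$
\lambda_0(z)=\kappa\big(2+(\Lambda-1)(1+\cos z)\big).
$$

For large $k$ we have $\eta\lambda_0\le2\Lambda\xi_1<1$. Claim A.2 gives $f(\lambda_0)<1$, so the branch stays stable and (13) is unchanged. The new eigenvalue is the largest. It has negative derivative on $(0,\pi)$, and $\lambda_0(0)=\Lambda\lambda_0(\pi)$.

*Part (d).* For $\alpha<1/9$, inequality (14) holds for every $\kappa>1$. Build the strong trap with $\kappa<1+\varepsilon_0$, with $k$ so large that $\alpha\ge\beta/(k+2\beta)$, and with $\epsilon$ small.

By Claim A.7 and Theorem 3.2(d), at every $z$ almost every offset converges to one of four stable bounces $(\pm x_1^*,\pm x_2^*)$, written in the eigenbasis of $H(z)$. By reflection symmetry, each has Gaussian probability $1/4$.

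The two bounces with equal signs have drift matrix $M$, so (13) sends them to $z=0$. The other two have the matrix $\widetilde M$ obtained by reversing the sign of $M_{12}$. Since

$$
\langle P,M+\widetilde M\rangle=2\sum_iP_{ii}M_{ii}>0,
$$

we have $\langle P,\widetilde M\rangle>0$, and their flows converge to $z=\pi$. ∎
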